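# How Low Can the Ceiling Go? Optimal Bounds on Routing Gain from Repeated Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated binary rollouts limit how much a task-based selector can gain over the best of $K$ fixed settings. A recent ceiling uses second moments, and it can exceed the true gain by a constant however many repeats are run. We study the smallest valid ceiling that $r$ repeats per setting support when tasks are unlimited. For $r\ge2$ it is never above the second-moment ceiling.

When settings use independent seeds, we prove that its worst-case excess over the true gain has order $\min\{1,(\log K)/r\}$ for all $K\ge2$ and $r\ge1$. As $K\to\infty$, uniformly in $r$, the excess is $(1+o(1))\Phi((\log K)/r)$. Here $\Phi$ is defined by an elliptic integral, and $\Phi(\lambda)\sim\lambda/\pi$ as $\lambda\to0$.

When settings share seeds and the coupling is unknown, the answer changes. For every $\eta\in(0,1)$ and $K\ge(2r)^{C_\eta}$, the worst-case excess is within a factor $O_\eta(r^\eta)$ of $\min\{1,\sqrt{(\log K)/r}\}$. For fixed $K$ and $r$, a finite-sample confidence bound approaches the optimal ceiling as the number of tasks grows. We do not optimize that number.

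## 1 Introduction

An engineer has many configurations of a robot policy and a large supply of tasks. Before training a router, she runs each configuration a few times on each task. She wants an upper bound on what any router could add to the best single configuration. A small bound would spare her the work of building one.

*Repeat Before You Route* (Anonymous, 2027) gives such a bound. Let $\Gamma$ be the gain of an oracle that knows each task's success probabilities. Let $V$ be the variance across tasks of the difference between two settings, averaged over pairs. Proposition 2 of that paper states that

$$\Gamma\le\frac{K-1}{\sqrt{2K}}\sqrt V.\tag{1}$$

The coefficient is sharp, so (1) cannot be improved by changing it. But two repeats already determine $V$, and further repeats leave the right side of (1) unchanged. The right side can also grow like $\sqrt K$ while $\Gamma=0$.

We ask how close a ceiling can come to $\Gamma$ if it uses everything the repeats reveal. We call the excess of a ceiling over $\Gamma$ its *slack*.

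Our main contributions are:

1. **The optimal slack with independent seeds.** The best ceiling has worst-case slack $\Theta(\min\{1,(\log K)/r\})$. As $K\to\infty$ we also find the leading constant, for every ratio of $r$ to $\log K$ (Theorem 1). In particular, as $K\to\infty$ and $\varepsilon\to0$, slack $\varepsilon$ requires and is achieved by $(1+o(1))(\log K)/(\pi\varepsilon)$ repeats.
2. **A separation between independent and shared seeds.** Suppose settings share seeds with unknown coupling, and $K$ is at least a sufficiently large power of $2r$. Then the optimal slack is $\min\{1,\sqrt{(\log K)/r}\}$ up to a factor $O_\eta(r^\eta)$ (Theorem 2).
3. **A confidence bound that attains the limit.** For fixed $K$ and $r$, a valid finite-sample bound converges to the optimal ceiling. With independently sampled tasks, no valid bound can fall below that ceiling with probability above its error level (Proposition 1).

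Section 3 states the results. Appendices A–F contain the proofs.

## 2 Related Work

**Routing ceilings and noisy maxima.** The closest work is Anonymous (2027), whose estimand we keep. Besides (1), it proves that detecting a small dispersion requires many tasks. Our lower bounds hold even with unlimited tasks. Fowler et al. (2026) analyze the bias of the empirical maximum, which is about $\sqrt{(\log K)/r}$ for tied settings. They correct it by extrapolation or a latent-variable model. Fievet (2026) studies the same bias and a noise-corrected squared gap. Chen (2026) separates hindsight oracles, whose value depends on coupling, from routers that commit in advance. We determine the error that remains after the best possible correction.

**Binomial mixtures and moment matching.** Tian et al. (2017) show that $r$ trials per coin determine a population of coin biases to Wasserstein distance of order $1/r$. They also treat vectors of biases. For fixed $K$ and independent seeds, this already gives slack $O(1/r)$. Vinayak et al. (2019) analyze maximum likelihood for the scalar problem. The duality between moment matching and polynomial approximation is standard for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011). The new content of Theorem 1 is the joint dependence on $K$ and $r$, including the leading constant. We know of no earlier determination of either.

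**Polynomial approximation and approximate degree.** Eremenko & Yuditskii (2011) give precise asymptotics for approximating the sign function on two intervals. We need a lopsided version, with error about $1/K$ on one side and only modest accuracy on the other. We use the classical method of weighted potentials and their discretization (Saff & Totik, 1997), and prove the required estimates directly. Theorem 2 rests on Sherstov's (2022) lower bound for the approximate degree of DNF formulas. It also uses the equivalence between approximate degree and indistinguishable distributions (Bogdanov et al., 2016). The reduction from those results to shared-seed rollouts is ours.

## 3 The Best Ceiling That Repeats Support

We call a setting an *arm*. Throughout, $K\ge2$, $r\ge1$, and logarithms are natural.

### 3.1 Fix the rollout model

A *task* is a probability distribution $q$ on $\{0,1\}^K$, the joint law of the arms' outcomes in one repeat. Its marginal success probabilities are $p_1,\dots,p_K$. Running $r$ repeats gives an $r\times K$ binary *table* whose rows are independent draws from $q$. We consider two models.

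- **Independent seeds.** Every cell uses fresh randomness, so $q$ is a product law. A task is then a point $p\in[0,1]^K$.
- **Shared seeds.** Arms in the same repeat may be coupled, so $q$ is unrestricted. Anonymous (2027) allows such coupling.

A *population* $\Pi$ is a Borel probability measure on tasks. A finite panel is the special case of a uniform measure on finitely many tasks. Write $F_\Pi$ for the law of the table of a random task, and set

$$M(\Pi)=\mathbb E_\Pi\max_a p_a,\qquad \Gamma(\Pi)=M(\Pi)-\max_a\mathbb E_\Pi p_a .$$

No selector that chooses one arm from task identity can gain more than $\Gamma(\Pi)$ over the best fixed arm.

### 3.2 Replace dispersion by the whole outcome law

Unlimited tasks reveal $F_\Pi$ and nothing more. The smallest ceiling that depends only on $F_\Pi$ and is valid for every population is therefore

$$\overline\Gamma(\Pi)=\max\{\Gamma(\Pi'):F_{\Pi'}=F_\Pi\},$$

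where $\Pi'$ ranges over the model in use. The maximum exists by weak compactness.

For $r\ge2$, products of entries from different rows determine $V$. Applying (1) to each $\Pi'$ gives, in both models,

$$\Gamma(\Pi)\le\overline\Gamma(\Pi)\le\frac{K-1}{\sqrt{2K}}\sqrt{V(\Pi)}.$$

**The improvement can be complete.** Let $p_1=1/2$ on every task, and let the other $p_a$ be independent and uniform on $\{0,1/2\}$. Then $\Gamma=0$ and $V=(K-1)/(8K)$. The ceiling (1) equals $(K-1)^{3/2}/(4K)$, which is about 24 percentage points for $K=3$.

Three repeats reveal that $\mathbb E(p_1-1/2)^2=0$ and $\mathbb E[p_a(p_a-1/2)^2]=0$. These identities force $p_1=1/2$ and $p_a\le1/2$, so $\overline\Gamma=0$.

Our object of study is the worst-case slack

$$W(K,r)=\sup_\Pi\{\overline\Gamma(\Pi)-\Gamma(\Pi)\}.$$

We write $W_{\rm ind}$ and $W_{\rm sh}$ for its values in the two models.

### 3.3 How much slack remains with independent seeds?

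For $0<s<u<1$ and $\lambda>0$, define

$$I(s,u)=\int_s^u\sqrt{\frac{u-x}{x(1-x)(x-s)}}\,dx,\qquad \Phi(\lambda)=\sup\{u-s: I(s,u)\le\lambda\}.$$

Lemma 2 shows that

$$\frac{\lambda}{\sqrt{\pi^2+\lambda^2}}\le\Phi(\lambda)\le\frac\lambda\pi,\qquad 1-4e^{-\lambda}\le\Phi(\lambda)\le1-\tfrac14e^{-2\lambda}.\tag{2}$$

**Theorem 1 (Optimal slack with independent seeds).** *There are absolute constants $c,C,K_0>0$ with the following properties.*

*(a) For all $K\ge2$ and $r\ge1$,*

$$c\min\Big\{1,\frac{\log K}{r}\Big\}\le W_{\rm ind}(K,r)\le C\min\Big\{1,\frac{\log K}{r}\Big\}.$$

*(b) For all $K\ge K_0$ and $r\ge1$, with $\lambda=(\log K)/r$ and $\gamma=100(\log\log K)^{4/3}(\log K)^{-2/3}$,*

$$(1-5\gamma)\Phi(\lambda)\le W_{\rm ind}(K,r)\le(1+11\gamma)\Phi(\lambda).$$

*(c) In the setting of (b), there are populations with $F_{\Pi_0}=F_{\Pi_1}$ such that*

$$\Gamma(\Pi_0)\le\frac{6\Phi(\lambda)}{(\log K)^2},\qquad \Gamma(\Pi_1)-\Gamma(\Pi_0)\ge(1-5\gamma)\Phi(\lambda).$$

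Part (c) shows that the worst case arises where a ceiling matters most. A population with almost no routing gain can produce exactly the same data as one with gain about $\Phi(\lambda)$.

Combining (b) with (2) describes every regime as $K\to\infty$.

| Repeats | Optimal worst-case slack |
|---|---|
| $r/\log K\to0$ | tends to $1$ |
| $(\log K)/r\to\lambda\in(0,\infty)$ | tends to $\Phi(\lambda)\in(0,1)$ |
| $r/\log K\to\infty$ | $(1+o(1))(\log K)/(\pi r)$ |

The middle row uses continuity of $\Phi$, also proved in Lemma 2. Since $W_{\rm ind}$ is nonincreasing in $r$, the last row gives the repeat count stated in the introduction.

### 3.4 Why the function $\Phi$ appears

The quantities that can be estimated without bias are the polynomials of degree at most $r$ in each $p_a$. By duality, $W_{\rm ind}$ is twice the error of the best uniform approximation of $\max_a p_a$ by such polynomials.

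The maximum is the integral over $s$ of the indicator that some arm exceeds $s$. To approximate that indicator, we need a polynomial step in one variable. Below $s$ the step must be smaller than $1/K$, because its errors add over $K$ arms. Above the step, modest accuracy suffices, because one arm is enough.

A bounded polynomial of degree $r$ can rise from $e^{-r\lambda}$ on $[0,s]$ to about one on $[u,1]$ roughly when $I(s,u)\ge\lambda$. Thus $\Phi(\lambda)$ is the width of the widest transition that the construction must tolerate. Appendix B builds these steps. Appendix C turns the impossibility of a narrower step into two indistinguishable populations.

### 3.5 What do shared seeds cost?

The construction above multiplies estimates from different arms. With shared seeds, such a product is biased unless its factors use different rows. The next result shows that this obstacle is real.

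**Theorem 2 (Slack with shared seeds).** *For all $K\ge2$ and $r\ge1$,*

$$W_{\rm ind}(K,r)\le W_{\rm sh}(K,r)\le\min\Big\{1,\sqrt{\frac{\log K}{2r}}\Big\}.$$

*For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that, whenever $K\ge(2r)^{C_\eta}$,*

$$W_{\rm sh}(K,r)\ge c_\eta\,r^{-\eta}\min\Big\{1,\sqrt{\frac{\log K}{r}}\Big\}.$$

The upper bound is the standard bound for the empirical maximum. The lower bound says that, in this range of $K$, no correction improves its worst case by more than a factor $O_\eta(r^\eta)$.

For example, take $K=\lceil(2r)^{C_\eta}\rceil$. Independent seeds give slack $O_\eta(\log(2r)/r)$, while shared seeds leave slack $\Omega_\eta(r^{-1/2-\eta})$. Both designs use the same number of rollouts.

Some restriction on $K$ is necessary. If $r\ge K$, each arm can be assigned its own rows, so $W_{\rm sh}(K,r)\le W_{\rm ind}(K,\lfloor r/K\rfloor)$. For fixed $K$, both models therefore have slack of order $1/r$.

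### 3.6 From the outcome law to a confidence bound

Let $\widehat F$ be the empirical law of $n$ tables, and let $\alpha\in(0,1)$. Following the $F$-localization principle of Ignatiadis & Wager (2022), put

$$e_n=\sqrt{\frac{\log(2^{Kr+1}/\alpha)}{2n}},\qquad \widehat U=\sup\{\Gamma(\Pi'):\|F_{\Pi'}-\widehat F\|_\infty\le e_n\}.$$

Set $\widehat U=1$ if the set is empty.

**Proposition 1 (Attaining the optimal ceiling).** *Fix $K$, $r$, and either model.*

*(a) Suppose the tables are independent. The tasks may be drawn independently from $\Pi$, or may form a fixed panel with uniform measure $\Pi$. With probability at least $1-\alpha$,*

$$\overline\Gamma(\Pi)\le\widehat U\le\min\big\{\overline\Gamma(\Pi)+\Delta_\Pi(2e_n),\ \Gamma(\Pi)+W(K,r)+C_{K,r}\,e_n\big\}.$$

*Here $\Delta_\Pi(e)\to0$ as $e\to0$ for each fixed $\Pi$, and $C_{K,r}$ does not depend on $\Pi$, $n$ or $\alpha$.*

*(b) Suppose tasks are drawn independently. If a statistic $U$ satisfies $\mathbb P_\Pi(U\ge\Gamma(\Pi))\ge1-\alpha$ for every $\Pi$, then $\mathbb P_\Pi(U\ge\overline\Gamma(\Pi))\ge1-\alpha$ for every $\Pi$.*

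Part (b) holds for every $n$. It also covers adaptive designs that read only some cells of each table.

## 4 Conclusion

The best ceiling available from $r$ independently seeded repeats has worst-case slack of order $\min\{1,(\log K)/r\}$. For large menus, that slack is asymptotic to $\Phi((\log K)/r)$. Sharing seeds across a sufficiently large menu can raise it to nearly the square root of this order.

These results concern identification. The constant $C_{K,r}$ from our proof is at least exponential in $Kr$, and we do not determine how many tasks are needed to approach the limit. The threshold $K_0$ is also very large, so the leading constant is an asymptotic statement. The shared-seed rate remains open when $K$ grows but stays below the range of Theorem 2.

## A Preliminary Results

### A.1 Slack is an approximation error

Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 1 (Standard duality).** *Let $X$ be a compact metric space and $f\in C(X)$. Let $\mathcal F\subset C(X)$ be a finite-dimensional space containing the constants. Over probability measures $\mu,\nu$ whose integrals agree on $\mathcal F$,*

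$$\max\int f\,d(\nu-\mu)=\min_{P\in\mathcal F}\operatorname{osc}(f-P)=2\min_{P\in\mathcal F}\|f-P\|_\infty.$$

*Proof.* The second equality follows by shifting $P$ by a constant. For any admissible pair, $\int f\,d(\nu-\mu)=\int(f-P)\,d(\nu-\mu)\le\operatorname{osc}(f-P)$.

Conversely, suppose $f\notin\mathcal F$. The Hahn–Banach and Riesz theorems give a signed measure $\tau$ of norm one that annihilates $\mathcal F$ and satisfies $\int f\,d\tau=\min_P\|f-P\|_\infty$. Its total mass is zero. Take $\nu=2\tau^+$ and $\mu=2\tau^-$. □

The law $F_\Pi$ determines every arm mean. Hence

$$F_\Pi=F_{\Pi'}\quad\Longrightarrow\quad\Gamma(\Pi')-\Gamma(\Pi)=M(\Pi')-M(\Pi).\tag{3}$$

Apply Lemma 1 to the space of functions $q\mapsto\mathbb E_q\psi(\text{table})$. In either model,

$$W(K,r)=\min_\psi\operatorname{osc}_q\Big(\mathbb E_q\psi-\max_a p_a\Big).\tag{4}$$

With independent seeds, these functions are spanned by the products $\prod_a p_a^{k_a}(1-p_a)^{r-k_a}$ with $0\le k_a\le r$. They are therefore exactly the polynomials of degree at most $r$ in each variable.

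Deleting a row shows that $W$ is nonincreasing in $r$. Adding an arm that always fails shows that $W$ is nondecreasing in $K$. Clearly $W\le1$.

### A.2 Properties of $\Phi$

**Lemma 2.** *The function $\Phi$ is nondecreasing and continuous, and it satisfies (2). For $\theta\in(0,1)$, the map $x\mapsto\frac12+\theta(x-\frac12)$ sends $(s,u)$ to a pair with*

$$s'\ge\frac{1-\theta}2,\qquad u'-s'=\theta(u-s),\qquad I(s',u')\le\theta I(s,u).$$

*Proof.* Put $d=u-s$ and $x=s+dz$. Then

$$I(s,u)=d\int_0^1\sqrt{\frac{1-z}{z}}\frac{dz}{\sqrt{x(1-x)}},\qquad \int_0^1\sqrt{\frac{1-z}{z}}\,dz=\frac\pi2.$$

Contraction toward $1/2$ does not decrease $x(1-x)$, which proves the claims about $(s',u')$. It follows that $\theta\Phi(\lambda)\le\Phi(\theta\lambda)\le\Phi(\lambda)$, so $\Phi$ is continuous.

Since $x(1-x)\le1/4$, we have $I\ge\pi d$. For an interval centered at $1/2$, we have $x(1-x)\ge(1-d^2)/4$, so $I\le\pi d/\sqrt{1-d^2}$. These give the first pair of bounds in (2).

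Next,

$$I(s,u)\le\int_s^1\frac{dx}{\sqrt{x(x-s)}}\le\log\frac4s.$$

If $4e^{-\lambda}<1$, take $s=4e^{-\lambda}$ and let $u\uparrow1$. This gives $\Phi\ge1-4e^{-\lambda}$, which is trivial in the other case.

Finally, if $s<1/4$ and $u\ge1/2$, then $I\ge\frac12\int_s^{1/4}dx/x$. So $I\le\lambda$ forces $s\ge e^{-2\lambda}/4$ or $u<1/2$. This proves the last bound. □

### A.3 A potential with two levels

Fix $0<s<u<1$ and let $E=[0,s]\cup[u,1]$. Define a measure $\sigma$ on $E$ by the density

$$\rho(y)=\frac1\pi\sqrt{\frac{|y-u|}{y(1-y)|y-s|}},$$

and put

$$v(z)=\int\log|z-y|\,d\sigma(y)-\int\log|u-y|\,d\sigma(y).$$

**Lemma 3.** *The measure $\sigma$ has mass one. The function $v$ is continuous on $\mathbb C$, harmonic off $E$, and equal to $\log|z|+O(1)$ at infinity. Moreover, $v=-I(s,u)$ on $[0,s]$, $v=0$ on $[u,1]$, and*

$$v(x)=-\int_x^u\sqrt{\frac{u-y}{y(1-y)(y-s)}}\,dy\qquad(s\le x\le u).$$

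*Proof.* Let

$$G(z)=\frac1{\sqrt{z(z-s)}}\sqrt{\frac{z-u}{z-1}}.$$

Choose the first factor analytic off $[0,s]$ and asymptotic to $1/z$. Choose the second analytic off $[u,1]$ and tending to one.

In the interior of $E$, the boundary values are $G(y\pm i0)=\mp i\pi\rho(y)$. The endpoint singularities have order at most $1/2$, so Cauchy's formula gives $G(z)=\int(z-y)^{-1}d\sigma(y)$. Comparing the two sides at infinity gives $\sigma(E)=1$.

Since $\rho\in L^{3/2}$ and the logarithm is locally in $L^3$, the function $v$ is continuous. Off $E$ it is harmonic, and its horizontal derivative is $\operatorname{Re}G$. This derivative tends to zero locally uniformly on the interior of $E$. Hence $v$ is constant on each of the two intervals.

On $(s,u)$, $G$ equals the positive integrand in the statement. Integrate it and use $v(u)=0$. □

### A.4 Standing parameters

In Appendices B and C, put

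$$L=\log K,\qquad\lambda=L/r,\qquad\gamma=100(\log L)^{4/3}L^{-2/3},$$

and assume $\lambda\le\log L$. Appendix D removes this assumption.

We take $K\ge K_0$, where $K_0$ is a large absolute constant. In particular, $L^{-2/3}\le\gamma\le1/100$ and $r\ge6$. By (2), $r\Phi(\lambda)\ge L/\sqrt{\pi^2+\lambda^2}\ge L/(2\log L)$. Therefore

$$d\ge\Phi(\lambda)/2\quad\Longrightarrow\quad rd\,\gamma^{3/2}\ge250\log L.\tag{5}$$

## B Complete Proof of the Upper Bound

Set $d=(1+\gamma)\Phi(\lambda)$. If $d\ge1$, then $W_{\rm ind}\le d$ and there is nothing to prove. Otherwise put $w=\gamma d$ and $J=[\gamma,1-\gamma]$. We work on $J^K$ and rescale at the end.

### B.1 Build a lopsided step

**Lemma 4.** *Let $s\in J$ and $u=s+d$. There is a polynomial $Q_s$ of degree at most $r$ such that $0\le Q_s\le1$ on $J$ and, for $x\in J$,*

$$Q_s(x)\le\frac1K\Big(\frac w{u-x}\Big)^3\quad\text{if }x\le s,\qquad 1-Q_s(x)\le\Big(\frac w{x-u}\Big)^3\quad\text{if }x\ge u+4w.$$

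*Proof.* If $u+w>1-\gamma$, take $Q_s=0$. Otherwise let $\sigma$ and $v$ be as in Lemma 3. Since $u-s>\Phi(\lambda)$, we have $I(s,u)>\lambda$.

We distribute zeros according to $\sigma$, but omit those in the window $Z=[u,u+w]$. The omission makes the resulting polynomial peak in that window.

*Step 1: place the zeros.* Let $\ell=\lfloor(r-1)/2\rfloor\ge r/3$ and $N=\ell\sigma(Z)$. On $Z$ we have $\rho(y)\ge\frac2\pi\sqrt{(y-u)/(2d)}$, so $\sigma(Z)\ge\gamma^{3/2}d/4$. By (5),

$$N\ge20\log L.\tag{6}$$

Let $\sigma'$ be the restriction of $\sigma$ to $E\setminus Z$, and put $A(y)=\ell\sigma'((-\infty,y])$. Define

$$\xi_j=\min\{y:A(y)\ge j\}\quad(1\le j\le\lfloor\ell-N\rfloor),\qquad R(x)=\prod_j(x-\xi_j).$$

All zeros lie in $[0,s]\cup[u+w,1]$, and exactly $\lfloor A(y)\rfloor$ of them are at most $y$.

*Step 2: compare $R$ with the potential.* Fix $x\in J$ with $D:=|x-u|\ge4w$, and fix $x'\in Z_0:=[u+w/4,\,u+3w/4]$. Put $\delta=dL^{-4}$, so that $\delta\le\min\{w/4,\gamma/2\}$. Define

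$$\varphi(y)=\log\max\{|x-y|,\delta\}-\log\max\{|x'-y|,\delta\}.$$

Every zero is at distance at least $\delta$ from $x'$. Hence $\log|R(x)/R(x')|\le\sum_j\varphi(\xi_j)$.

The function $\varphi$ is absolutely continuous, vanishes at $\pm\infty$, and has three monotone pieces. Its extreme values are $\pm\log(1+|x-x'|/\delta)$. Its total variation is therefore

$$4\log(1+|x-x'|/\delta)\le4\log(2L^4D/w).$$

Integration by parts and $|\lfloor A\rfloor-A|\le1$ give

$$\log\left|\frac{R(x)}{R(x')}\right|\le\ell\int\varphi\,d\sigma'+4\log\frac{2L^4D}{w}.\tag{7}$$

On the support of $\sigma'$,

$$\varphi(y)=\log\frac{|x-y|}{|x'-y|}+\log^+\frac\delta{|x-y|}.$$

We bound the two terms separately. For $y\in Z$, we have $|x-y|\ge3D/4$ and $|x'-y|\le w$. Since $v(x')=0$,

$$\ell\int\log\frac{|x-y|}{|x'-y|}\,d\sigma'(y)\le\ell v(x)-N\log\frac{3D}{4w}.\tag{8}$$

For $y\in E$ with $|y-x|\le\delta$, we have $y(1-y)\ge\gamma/4$. Thus $\rho(y)\le\gamma^{-1/2}\big(1+\sqrt{d/|y-s|}\big)$. By the rearrangement inequality,

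$$\int_{\mathbb R}\log^+\frac{\delta}{|x-y|}\,\frac{dy}{\sqrt{|y-s|}}\le2\int_0^\delta\log\frac\delta t\,\frac{dt}{\sqrt t}=8\sqrt\delta.$$

Also $\ell d\le L$ by (2). Hence

$$\ell\int\log^+\frac\delta{|x-y|}\,d\sigma'(y)\le\ell\gamma^{-1/2}\big(2\delta+8\sqrt{d\delta}\big)\le10L^{-2/3}\le1.\tag{9}$$

Combining (7)–(9),

$$\left|\frac{R(x)}{R(x')}\right|\le16e\,L^{16}\Big(\frac Dw\Big)^4\,3^{-N}\Big(\frac{4w}{D}\Big)^Ne^{\ell v(x)}.$$

Now $4w/D\le1$. By (6), $N\ge6$ and $3^{-N}\le L^{-20}$. For large $K_0$ we conclude that

$$|R(x)|\le L^{-3}(w/D)^2e^{\ell v(x)}\min_{Z_0}|R|.\tag{10}$$

*Step 3: integrate.* Set

$$Q_s(x)=\int_\gamma^xR(y)^2\,dy\Big/\int_JR(y)^2\,dy.$$

This polynomial has degree at most $2\ell+1\le r$, and it increases from zero to one on $J$. The interval $Z_0\subset J$ has length $w/2$. So (10) gives, for $x\in J$ with $|x-u|\ge4w$,

$$Q_s'(x)\le\frac{2L^{-6}w^3}{|x-u|^4}\,e^{2\ell v(x)}.$$

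For $x\le s$, we have $u-x\ge d\ge4w$ and $e^{2\ell v(x)}\le e^{-(r-2)\lambda}\le L^2/K$. For $x\ge u+4w$, we have $v(x)=0$. Integrating from the appropriate endpoint of $J$ proves both claims. □

### B.2 Assemble the maximum

Let $s_j=\gamma+jw$, where $j\ge0$ ranges over the indices with $s_j\in J$. For $p\in J^K$, define

$$B_j(p)=1-\prod_{a=1}^K\big(1-Q_{s_j}(p_a)\big),\qquad P(p)=\gamma+w\sum_jB_j(p).$$

The polynomial $P$ has degree at most $r$ in each variable, and $0\le B_j\le1$. Write $m=\max_a p_a$.

At most $(m-\gamma)/w+1$ thresholds lie below $m$. For the remaining thresholds, Lemma 4 gives

$$B_j\le\sum_aQ_{s_j}(p_a)\le\Big(\frac w{s_j+d-m}\Big)^3.$$

The denominators are at least $4w$ and are spaced $w$ apart. These terms therefore sum to at most $\sum_{i\ge4}i^{-3}<1$. Thus $P\le m+2w$.

At least $(m-d-4w-\gamma)/w$ thresholds satisfy $s_j+d+4w\le m$. For each of them,

$$B_j\ge Q_{s_j}(m)\ge1-\Big(\frac w{m-s_j-d}\Big)^3.$$

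The deficits again sum to less than one. Thus $P\ge m-d-5w$.

It follows that $P-\max_a p_a$ has oscillation at most $(1+7\gamma)d$ on $J^K$. For $p\in[0,1]^K$, use the polynomial

$$\frac{P(\gamma\mathbf 1+(1-2\gamma)p)-\gamma}{1-2\gamma}.$$

Then (4) yields

$$W_{\rm ind}(K,r)\le\frac{(1+\gamma)(1+7\gamma)}{1-2\gamma}\Phi(\lambda)\le(1+11\gamma)\Phi(\lambda).\tag{11}$$

## C Complete Proof of the Lower Bound

Choose a pair with $I\le\lambda$ and gap at least $(1-\gamma)\Phi(\lambda)$. Contract it as in Lemma 2 with $\theta=1-\gamma$. We obtain $s<u$, with $d=u-s$, such that

$$s\ge\gamma/2,\qquad I:=I(s,u)\le(1-\gamma)\lambda,\qquad(1-2\gamma)\Phi(\lambda)\le d\le\Phi(\lambda).$$

Let $E$ and $v$ be as in Lemma 3, and put $x_0=u-\gamma d$. Then

$$-v(x_0)\ge2\int_{x_0}^u\sqrt{\frac{u-y}{d}}\,dy=\frac43\gamma^{3/2}d.$$

By (5), $e^{rv(x_0)}\le L^{-3}$.

### C.1 Represent evaluation at $x_0$ by a measure on $E$

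Put $b=\gamma d/2\le s$. Let $h$ be the Green function of the complement of $[s-b,s]$, with pole at infinity:

$$h(z)=\log\big|\zeta+\sqrt{\zeta^2-1}\big|,\qquad\zeta=1+\frac{2(z-s)}b.$$

The branch is chosen so that $h\ge0$. The function $h$ is continuous, harmonic off $[s-b,s]\subset E$, and tends to $+\infty$ at infinity. For real $y>s$,

$$\frac{y-s}b\le e^{h(y)}\le2+\frac{4(y-s)}b.$$

The weight $\omega=e^{rv+h}$ therefore satisfies

$$\omega\ge e^{-rI}\ \text{ on }E,\qquad\omega(y)\ge\frac{y-s}b\ \text{ on }[u,1],\qquad\omega(x_0)\le\frac{6d}{bL^3}=\frac{12}{\gamma L^3}\le1.\tag{12}$$

Let $Q$ be a nonzero real polynomial of degree at most $r$. The function $\log|Q|-rv-h$ is subharmonic off $E$ and tends to $-\infty$ at infinity. By the maximum principle,

$$|Q(x_0)|\le\omega(x_0)\max_E\frac{|Q|}\omega.$$

The Hahn–Banach and Riesz theorems now give a signed measure $\tau$ on $E$ with

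$$\int Q\,d\tau=Q(x_0)\quad(\deg Q\le r),\qquad\int\omega\,d|\tau|\le\omega(x_0).$$

By (12),

$$|\tau|(E)\le e^{rI}\le Ke^{-\gamma L},\qquad\int(y-s)_+\,d|\tau|(y)\le\frac{6d}{L^3}.\tag{13}$$

### C.2 Build two indistinguishable populations

Put $\kappa=L/(K-1)$. For large $K_0$, we have $\kappa|\tau|(E)\le2Le^{-\gamma L}\le1$. Taking $Q=1$ shows that $\tau^+(E)=1+\tau^-(E)$. With $\delta_x$ denoting a point mass, define

$$\mu=\kappa\tau^++\big(1-\kappa\tau^+(E)\big)\delta_0,\qquad\nu=\kappa(\delta_{x_0}+\tau^-)+\big(1-\kappa\tau^+(E)\big)\delta_0.$$

These are probability measures on $[0,1]$ with the same moments through order $r$. Let

$$\Pi_0=\delta_s\otimes\mu^{\otimes(K-1)},\qquad\Pi_1=\delta_s\otimes\nu^{\otimes(K-1)}.$$

The two populations agree on every polynomial of degree at most $r$ in each variable. Hence $F_{\Pi_0}=F_{\Pi_1}$.

Under $\Pi_0$, the first arm has mean $s$. By (13),

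$$\Gamma(\Pi_0)\le M(\Pi_0)-s\le(K-1)\int(y-s)_+\,d\mu\le\frac{6d}{L^2}.\tag{14}$$

Under $\Pi_1$, some arm has success probability $x_0$ with probability at least $1-(1-\kappa)^{K-1}\ge1-1/K$. Thus

$$M(\Pi_1)-s\ge(1-\gamma)(1-1/K)d.$$

For large $K_0$, $1/K+6/L^2\le\gamma$. Using (3) and (14),

$$\Gamma(\Pi_1)-\Gamma(\Pi_0)\ge(1-2\gamma)d\ge(1-4\gamma)\Phi(\lambda).\tag{15}$$

## D Completing the Proof of Theorem 1

For $K\ge K_0$ and $\lambda\le\log L$, parts (b) and (c) follow from (11), (14), and (15).

**Few repeats.** Suppose $K\ge K_0$ and $\lambda>\log L$. By (2), $\Phi(\lambda)\ge1-4/L$. Hence $W_{\rm ind}\le1\le(1+11\gamma)\Phi(\lambda)$.

For the lower bound, put $r'=\lceil L/\log L\rceil\ge r$ and $\lambda'=L/r'$. For large $K_0$, we have $\log L-1\le\lambda'\le\log L$. So $\Phi(\lambda')\ge1-4e/L\ge1-\gamma$.

The populations built in Appendix C for $r'$ repeats are also indistinguishable with $r$ repeats. Their gains differ by at least

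$$(1-4\gamma)(1-\gamma)\ge(1-5\gamma)\Phi(\lambda).$$

Also $\Gamma(\Pi_0)\le6\Phi(\lambda')/L^2\le6\Phi(\lambda)/L^2$. This completes (b) and (c).

**All menu sizes.** For $K\ge K_0$, part (a) follows from (b) and (2). Take $K_0$ to be an integer, and let $2\le K<K_0$. Then $\min\{1,(\log K)/r\}$ lies between two absolute positive multiples of $1/r$. Monotonicity gives

$$W_{\rm ind}(K,r)\le W_{\rm ind}(K_0,r)=O(1/r).$$

For the reverse bound, restrict (4) to $p=(x,1/2,0,\dots,0)$. This shows that $W_{\rm ind}(K,r)$ is at least the error of the best uniform approximation of $|x-1/2|$ on $[0,1]$ by polynomials of degree at most $r$. By Bernstein (1914), that error is at least $c'/r$ for an absolute $c'>0$ and all $r\ge1$. □

## E Complete Proof of the Shared-Seed Bounds

### E.1 The elementary bounds

Product laws are allowed in the shared-seed model, so $W_{\rm ind}\le W_{\rm sh}$.

Let $\bar Y_a$ be the mean of column $a$. Hoeffding's lemma gives $\mathbb E_q e^{\theta(\bar Y_a-p_a)}\le e^{\theta^2/(8r)}$. For $\theta>0$, Jensen's inequality then gives

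$$0\le\mathbb E_q\max_a\bar Y_a-\max_a p_a\le\frac{\log K}\theta+\frac\theta{8r}.$$

The minimum over $\theta$ is $\sqrt{(\log K)/(2r)}$. Apply (4) with $\psi=\max_a\bar Y_a$.

### E.2 Encode a DNF formula in a menu

We use the following published result.

**Theorem (Sherstov, 2022, Theorem 1.1).** *For every constant $\delta>0$ and each $m\ge1$, there is a Boolean function $f$ of $m$ variables, computable by a DNF formula of width $O(1)$ and size $m^{O(1)}$, such that every real polynomial within $1/3$ of $f$ at all inputs has degree $\Omega(m^{1-\delta})$. The implied constants depend only on $\delta$.*

Fix $\eta\in(0,1)$ and take $\delta=\eta/(1+\eta)$. All constants below depend only on $\eta$. We may choose $m\le C_1r^{1+\eta}$ and a DNF $f:\{\pm1\}^m\to\{0,1\}$ that no polynomial of degree at most $2r$ approximates within $1/3$.

Its width is at most a constant $t\ge2$. By repeating literals, assume each term has exactly $t$ of them. After removing duplicates, there are at most $(2m)^t$ terms.

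By Lemma 1, there are distributions $\beta_0,\beta_1$ on $\{\pm1\}^m$ that agree on all polynomials of degree at most $2r$ and satisfy

$$\mathbb E_{\beta_1}f-\mathbb E_{\beta_0}f\ge\frac23.$$

Given $x\in\{\pm1\}^m$, let the shared seed contain a vector $y\in\{\pm1\}^m$ with probability mass function

$$\chi_x(y)=2^{-m-1}\Big(1+\frac{\langle x,y\rangle}{\sqrt m}\Big)^2.$$

Expanding the square shows that $\chi_x$ sums to one and that $\mathbb E y_i=x_i/\sqrt m$. Each value $\chi_x(y)$ is a polynomial of degree at most two in $x$.

Create one *base arm* for each term. Write the term's literals as $\epsilon_1x_{i_1},\dots,\epsilon_tx_{i_t}$, where a literal is true when it equals $+1$. The arm draws $j$ uniformly from $\{1,\dots,t\}$ and outputs $(1+\epsilon_jy_{i_j})/2$. Its success probability is

$$\frac12+\frac1{2t\sqrt m}\sum_{j=1}^t\epsilon_jx_{i_j}.$$

Add one more base arm, an independent coin with success probability $\frac12+\frac{1-2/t}{2\sqrt m}$. The number $K_1$ of base arms satisfies $2\le K_1\le(2r)^{C_\eta}$ for a suitable $C_\eta$.

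The literals of a satisfied term sum to $t$. Those of an unsatisfied term sum to at most $t-2$. The largest base success probability is therefore

$$g(x)=\frac12+\frac{1-2/t+2f(x)/t}{2\sqrt m}.$$

Writing $g_i=\mathbb E_{\beta_i}g$, we obtain

$$\frac12\le g_0<g_1\le\frac12+\frac1{2\sqrt m},\qquad g_1-g_0\ge\frac2{3t\sqrt m}.\tag{16}$$

The base outcomes are generated from $y$ by a random rule that does not depend on $x$. So the probability of any $r$-row base table is a polynomial of degree at most $2r$ in $x$. The base table therefore has the same law under $\beta_0$ and $\beta_1$.

### E.3 Amplify the gap by majority

Assume $K\ge(2r)^{C_\eta}$. Let $k$ be the largest odd integer not exceeding

$$T=\min\{m,\ \log K/\log K_1\}.$$

Since $T\ge1$, we have $k\ge T/3$.

Under population $\Pi_i$, a task consists of $k$ independent draws $x^{(1)},\dots,x^{(k)}$ from $\beta_i$. One seed generates the base outcomes of all $k$ copies, independently across copies. An arm selects one base arm from each copy and outputs the majority of their outcomes. There are $K_1^k\le K$ such arms. Fill the rest of the menu with arms that always fail.

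The table is a fixed function of $k$ independent base tables. Hence $F_{\Pi_0}=F_{\Pi_1}$.

The success probability of a majority of independent bits is nondecreasing and affine in each bit's success probability. So the best arm selects the best base arm in every copy, and

$$M(\Pi_i)=H(g_i),\qquad H(z)=\mathbb P\{\mathrm{Bin}(k,z)>k/2\}.$$

Put $j=(k-1)/2$. For $z\in[g_0,g_1]$, (16) gives $z(1-z)\ge(1-1/m)/4$. Also $\binom{2j}j4^{-j}\ge1/\sqrt{2k}$ and $(1-1/m)^j\ge1-j/m\ge1/2$. Therefore

$$H'(z)=k\binom{2j}{j}\big(z(1-z)\big)^j\ge\frac{\sqrt k}3.$$

By (3) and (16),

$$W_{\rm sh}(K,r)\ge\frac2{9t}\sqrt{\frac km}\ge\frac2{9t\sqrt3}\min\Big\{1,\sqrt{\frac{\log K}{m\log K_1}}\Big\}.$$

Finally, $m\log K_1\le C_2r^{1+2\eta}$. This proves Theorem 2. □

## F Finite-Sample Validity and Optimality

*Proof of Proposition 1(a).* Under either sampling scheme, $\mathbb E\widehat F=F_\Pi$. There are $2^{Kr}$ possible tables. Hoeffding's inequality and a union bound give $\|\widehat F-F_\Pi\|_\infty\le e_n$ with probability at least $1-\alpha$. Work on this event.

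Every $\Pi'$ with $F_{\Pi'}=F_\Pi$ is feasible in the definition of $\widehat U$. Hence $\widehat U\ge\overline\Gamma(\Pi)$. Conversely, every feasible $\Pi'$ satisfies $\|F_{\Pi'}-F_\Pi\|_\infty\le2e_n$. Define

$$\Delta_\Pi(e)=\max\{\Gamma(\Pi'):\|F_{\Pi'}-F_\Pi\|_\infty\le e\}-\overline\Gamma(\Pi).$$

Then $\widehat U\le\overline\Gamma(\Pi)+\Delta_\Pi(2e_n)$. The set of populations is weakly compact, and both $F$ and $\Gamma$ are weakly continuous. Any limit point of maximizers as $e\downarrow0$ has table law $F_\Pi$. So $\Delta_\Pi(e)\to0$.

For the uniform bound, (4) provides a function $\psi$ such that, for every task,

$$\max_a p_a\le\mathbb E_q\psi\le\max_a p_a+W(K,r).$$

Let $\|\psi\|_1$ be the sum of $|\psi|$ over all tables. Every feasible $\Pi'$ then satisfies

$$M(\Pi')\le M(\Pi)+W(K,r)+2e_n\|\psi\|_1.$$

Each arm mean differs between $\Pi$ and $\Pi'$ by at most $2^{Kr+1}e_n$. The claim follows with $C_{K,r}=2\|\psi\|_1+2^{Kr+1}$.

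*Proof of Proposition 1(b).* Choose $\Pi'$ with $F_{\Pi'}=F_\Pi$ and $\Gamma(\Pi')=\overline\Gamma(\Pi)$. The data have law $F_\Pi^{\otimes n}$ under both populations. Hence

$$\mathbb P_\Pi\big(U\ge\overline\Gamma(\Pi)\big)=\mathbb P_{\Pi'}\big(U\ge\Gamma(\Pi')\big)\ge1-\alpha.\qquad\square$$
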